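# The Cost of Solving a Combination of Inverse Strongly Monotone Variational Inequalities for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider $N\ge2$ inverse strongly monotone mappings on a bounded closed convex subset of a Hilbert space. If their variational inequalities have no common solution, the solutions of a convex combination depend on its weights. We determine how many evaluations of the mappings are needed to solve the combination to accuracy $\varepsilon$ for all weights at once. Here $N$ is fixed, the data are normalized and the dimension is unrestricted. When the error is the gap function, the optimal number has order $\varepsilon^{-(N+1)/2}$, whereas a grid of weights gives $\varepsilon^{-N}$. When the error is the residual, it has order $\varepsilon^{-3/2}$ for $N=2$ and equals $\varepsilon^{-(N-1)-o(1)}$ for $N\ge3$. The algorithms are deterministic, and the lower bounds hold for randomized algorithms. The main tool is a mapping that is jointly monotone in the point and the weights, although no potential need exist. We apply the results to strictly pseudo-contractive mappings and to convex minimization.

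**MSC:** 47J20; 47H05; 47H09; 90C60

**Keywords:** combination of variational inequalities; inverse strongly monotone mapping; solution path; oracle complexity

## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Its metric projection is $P_C$ and its normal cone at $x$ is $\mathcal N_C(x)$. For $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$
Examples are Lipschitz gradients of convex functions on $H$ and the mappings $I-S$ with $S$ nonexpansive. We write $VI(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Let $\Delta=\{a\in[0,1]^N:\sum_ia_i=1\}$. The *combination of the variational inequalities* of $A_1,\dots,A_N$ with weight $a\in\Delta$ asks for
$$x\in VI(C,D_a),\qquad D_a=\sum_{i=1}^Na_iA_i.\tag{1.1}$$
Kangtunyakarn [1] proved the following.

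**Theorem 1.1.** [1] *If $A,B:C\to H$ are inverse strongly monotone and $VI(C,A)\cap VI(C,B)\ne\emptyset$, then this intersection equals $VI(C,aA+(1-a)B)$ for every $a\in(0,1)$.*

Saechou and Kangtunyakarn [2] built on this identity a Halpern-type iteration that converges strongly to a common solution of two variational inequalities and finitely many equilibrium problems. They applied it to fixed point and minimization problems, and compared its speed on examples.

These results assume that a common solution exists, and then the choice of positive weights does not affect the solution set. Without this assumption, different weights give different compromises between the $N$ problems, and the object to compute is the whole family (1.1). The union of its solution sets is the weak Pareto solution set of the associated vector variational inequality [3]. We ask what this family costs.

We call the data *normalized* if
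$$0\in C\subset\{\|x\|\le1\},\qquad A_i\text{ is }1\text{-inverse strongly monotone},\qquad\|A_ix\|\le1\text{ on }C.\tag{1.2}$$
For inverse strongly monotone mappings on a bounded set, this is achieved by translation and scaling. We use the two standard errors
$$\operatorname{gap}_a(x)=\sup_{y\in C}\langle D_ay,x-y\rangle,\qquad\operatorname{res}_a(x)=\operatorname{dist}\big(0,D_ax+\mathcal N_C(x)\big).$$
Each vanishes exactly on $VI(C,D_a)$.

An *evaluation* at $x\in C$ returns $A_1x,\dots,A_Nx$. An algorithm knows $C$, makes at most $T$ adaptive evaluations, and returns a map $\hat x:\Delta\to C$. It may be randomized, and only evaluations are counted. Let $\mathsf T_{\rm gap}(\varepsilon)$ be the least $T$ such that, for every $H$ and $C$, some algorithm achieves $\mathbb E\operatorname{gap}_a(\hat x(a))\le\varepsilon$ for all normalized data and all $a\in\Delta$. Define $\mathsf T_{\rm res}(\varepsilon)$ in the same way.

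For one weight, $O(1/\varepsilon)$ evaluations suffice for the gap [4] and for the residual [5, 6], and the latter bound is optimal already for fixed point problems [7]. Solving (1.1) on a grid of mesh $\varepsilon$ therefore costs $O(\varepsilon^{-N})$. We know of no better bound in the literature under (1.2).

More is known for minimization. There the optimal value is concave in the weight, so $O(\varepsilon^{-1/2})$ points describe a one-parameter path [8], as in Dudley's approximation of convex bodies [9]. Further bounds use uniform convexity [10], or strong convexity and smoothness of the path [11]. All these arguments need an objective function. The tracking of a sequence of variational inequalities is studied in [12].

Our main result follows. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $N$.

**Theorem 1.2.** *Fix $N\ge2$. For normalized data and all sufficiently small $\varepsilon>0$:*

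(i) $\mathsf T_{\rm gap}(\varepsilon)\asymp\varepsilon^{-(N+1)/2}$;

(ii) *if $N=2$, then* $\mathsf T_{\rm res}(\varepsilon)\asymp\varepsilon^{-3/2}$;

(iii) *if $N\ge3$, then* $\varepsilon^{-(N-1)}\lesssim\mathsf T_{\rm res}(\varepsilon)\lesssim\varepsilon^{-(N-1)}\Lambda_N(\varepsilon)$.

*Here $\Lambda_3(\varepsilon)=\exp\big(c_3\sqrt{\log(1/\varepsilon)}\big)$ and $\Lambda_N(\varepsilon)=(\log(1/\varepsilon))^{c_N}$ for $N\ge4$, with constants $c_N$. The upper bounds are attained by deterministic algorithms.*

In particular, for $N\ge3$ a weight of the $\varepsilon$-grid costs only $\varepsilon^{-o(1)}$ evaluations on average, although a single weight can cost of order $1/\varepsilon$.

The key observation is Theorem 3.1. After a quadratic correction, the numbers $\langle A_ix,x\rangle$ can replace the missing objective values, and they turn the whole family (1.1) into one monotone mapping. We sample this mapping through Minty's parametrization [13]. For the residual we use a coarse-to-fine scheme in the weights, similar in spirit to cascadic multigrid [14]. Section 3 proves the upper bounds, Section 4 gives applications, and Section 5 proves the lower bounds.

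## 2. Preliminaries

Standard facts on monotone mappings, including existence of solutions on bounded sets, can be found in [15]. We write $|\cdot|$ for the Euclidean norm.

**Lemma 2.1.** *Assume (1.2) and let $x\in C$.*

(i) $\operatorname{gap}_a(x)\le2\operatorname{res}_a(x)$.

(ii) *If $D_a$ is $\sigma$-strongly monotone and vanishes at $x^*\in C$, then $\operatorname{gap}_a(x)\ge\sigma\|x-x^*\|^2/4$.*

(iii) *If $A_i=c(I-S_i)$ with $c>0$ and $S_i:C\to C$, then $\operatorname{res}_a(x)=c\|x-\sum_ia_iS_ix\|$.*

*Proof.* If $r\in D_ax+\mathcal N_C(x)$ and $y\in C$, then $\langle D_ay,x-y\rangle\le\langle r,x-y\rangle\le2\|r\|$, which is (i). For (ii), take $y=(x+x^*)/2$. For (iii), note that $\sum_ia_iS_ix\in C$, so $\langle\nu,D_ax\rangle\ge0$ for every $\nu\in\mathcal N_C(x)$. ∎

**Lemma 2.2.** *Let $q$ be a quadratic form on a real vector space, and let $\bar P=\sum_v\lambda_vP_v$ be a convex combination. For every $P$,*
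$$\sum_v\lambda_vq(P-P_v)=q(P-\bar P)+\sum_{v<w}\lambda_v\lambda_wq(P_v-P_w).$$

*Proof.* Expand both sides. ∎

**Lemma 2.3.** *Let $G=\{0,\dots,M-1\}^n$ and $h,h'\in\mathbb Z^n$. If $|\phi|\le B$ on $(G+h)\cup(G+h')$, then*
$$\sum_{k\in G}\big(\phi(k+h)-\phi(k+h')\big)\le2B\|h-h'\|_1M^{n-1}.$$

*Proof.* Each of the two translates has at most $\|h-h'\|_1M^{n-1}$ points outside the other. All remaining terms cancel. ∎

The bounds in the next lemma are known [6, 16]. We include a short proof by recursive regularization, a device due to Allen-Zhu [17].

**Lemma 2.4.** *Let $F$ be monotone and $\ell$-Lipschitz on a closed convex set $Z$ in a Hilbert space. Let $c\in Z$ and $d,\tau>0$ be given, and suppose that $VI(Z,F)$ contains a point within distance $d$ of $c$. With $O(1+\ell d/\tau)$ evaluations of $F$ on $Z$, one can compute $z\in Z$ and $e\in Fz+\mathcal N_Z(z)$ with $\|e\|\le\tau$. If $F$ is the gradient of a convex function, $O(1+\sqrt{\ell d/\tau})$ evaluations suffice.*

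*Proof.* For a $\sigma$-strongly monotone, $\ell'$-Lipschitz mapping, the extragradient method divides the distance to the solution by $4$ in $O(\ell'/\sigma)$ evaluations [18]. For a gradient, Nesterov's method does so in $O(\sqrt{\ell'/\sigma})$ evaluations [19].

Put $\mu_j=2^j\tau/(10d)$, and let $J\ge0$ be the first index with $\mu_J\ge\ell$. Let $c_0=c$, and let $z_{-1}$ be the solution in the hypothesis. For $0\le j\le J$, let $z_j$ solve the variational inequality of
$$F_j=F+\sum_{i\le j}\mu_i(I-c_i),$$
and compute $c_{j+1}\in Z$ with $\|c_{j+1}-z_j\|\le\|c_j-z_j\|/4$. The costs of these stages are bounded by a geometric series with the stated sum.

Monotonicity gives $\langle z_j-c_j,z_{j-1}-z_j\rangle\ge0$. Hence, by induction,
$$\max\{\|z_j-c_j\|,\|z_j-z_{j-1}\|\}\le\|z_{j-1}-c_j\|\le4^{-j}d.$$
The mapping $F_J$ is $3\mu_J$-Lipschitz. Set $z=P_Z(c_{J+1}-F_Jc_{J+1}/(3\mu_J))$. Then $\|z-z_J\|\le4^{-J}d/2$, so $\|z-c_{J+1}\|\le4^{-J}d$ and $\|z-c_i\|\le2\cdot4^{-i}d$ for $i\le J$. The vector
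$$e=F_Jz-F_Jc_{J+1}+3\mu_J(c_{J+1}-z)-\sum_{i\le J}\mu_i(z-c_i)$$
lies in $Fz+\mathcal N_Z(z)$, and $\|e\|\le6\mu_0d+4\mu_0d=\tau$. ∎

## 3. Main Results

In this section the data are normalized, $n=N-1$, and $\varepsilon$ is small. For $s\in\mathbb R^n$ and $x\in C$, put
$$E_s=A_N+\sum_{i=1}^ns_i^2A_i,\qquad p(x,s)=\Big(2s_i\big(3-\langle A_ix,x\rangle\big)\Big)_{i=1}^n.$$
If $a_N$ is a largest coordinate of $a$, then $D_a=a_NE_s$ with $s_i=\sqrt{a_i/a_N}\in[0,1]$. Both errors for $D_a$ are then at most the corresponding errors for $E_s$. It therefore suffices to treat $E_s$ for $s\in[0,1]^n$, and to repeat the construction with each index in the role of $N$. It also suffices to reach an error $O(\varepsilon)$.

We call $P=(x,s,r,p)\in H\times\mathbb R^n\times H\times\mathbb R^n$ a *certificate at $s$* if
$$x\in C,\qquad r\in E_sx+\mathcal N_C(x),\qquad p=p(x,s).$$
On the whole product space we use the indefinite quadratic form
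$$q(x,s,r,p)=\langle r,x\rangle+\langle p,s\rangle,$$
and we write $q(\cdot,\cdot)$ for its symmetric bilinear form.

**Theorem 3.1.** *Assume (1.2). Any certificates $P=(x,s,r,p)$ and $P'=(x',t,r',p')$ satisfy*
$$q(P-P')\ge|s-t|^2+\|A_Nx-A_Nx'\|^2+\frac18\sum_{i=1}^n(s_i+t_i)^2\|A_ix-A_ix'\|^2.\tag{3.1}$$
*In particular, $\Phi(x,s)=(E_sx,p(x,s))$ is monotone on $C\times\mathbb R^n$.*

*Proof.* The normal vectors contribute a nonnegative amount to $q(P-P')$, and $A_N$ contributes at least $\|A_Nx-A_Nx'\|^2$. Fix $i\le n$, and write $g=A_ix$, $g'=A_ix'$, $h=s_i-t_i$ and $m=(s_i+t_i)/2$. The contribution of $A_i$ is
$$I_i=\langle s_i^2g-t_i^2g',x-x'\rangle-2h\big(s_i\langle g,x\rangle-t_i\langle g',x'\rangle\big)+6h^2.$$
Since $s_i^2g-t_i^2g'=s_it_i(g-g')+h(s_ig+t_ig')$, we get
$$I_i=s_it_i\langle g-g',x-x'\rangle-h\langle s_ig-t_ig',x+x'\rangle+6h^2.$$
Now $s_it_i=m^2-h^2/4$ and $s_ig-t_ig'=m(g-g')+\frac h2(g+g')$. By (1.2),
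$$\begin{aligned}
I_i&=m^2\langle g-g',x-x'\rangle-hm\langle g-g',x+x'\rangle\\
&\quad+h^2\Big(6-\tfrac14\langle g-g',x-x'\rangle-\tfrac12\langle g+g',x+x'\rangle\Big)\\
&\ge m^2\|g-g'\|^2-2|hm|\,\|g-g'\|+3h^2\\
&\ge\tfrac12m^2\|g-g'\|^2+h^2.
\end{aligned}$$
Summing over $i$ gives (3.1). ∎

A first consequence is that the family (1.1) has an $(N-1)$-dimensional "Pareto front", whatever the dimension of $H$.

**Corollary 3.2.** *Assume (1.2). The set*
$$\big\{(a,\sqrt{a_1}A_1x,\dots,\sqrt{a_N}A_Nx):a\in\Delta,\ x\in VI(C,D_a)\big\}$$
*is a union of $N$ Lipschitz images of subsets of $[0,8]^{N-1}$. The Lipschitz constants depend only on $N$.*

*Proof.* Consider the weights whose largest coordinate is $a_N$. Exact solutions give certificates with $r=0$ and $p\in[0,8]^n$. For two of them the left side of (3.1) is $\langle p-p',s-t\rangle$. Hence $|s-t|\le|p-p'|$, and the right side is at most $|p-p'|^2$. So $s$, $A_Nx$ and $s_iA_ix$ are Lipschitz functions of $p$. Finally, $a_N=(1+|s|^2)^{-1}$ and $\sqrt{a_i}=s_i\sqrt{a_N}$. ∎

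We will use Theorem 3.1 in the following form. Let $(\bar x,s,\bar r,\bar p)=\sum_v\lambda_vP_v$ be a convex combination of certificates, and let $P=(x,s,r,p)$ be a certificate at the same $s$. By Lemma 2.2,
$$0\le\sum_v\lambda_vq(P-P_v)=\langle r-\bar r,x-\bar x\rangle+\sum_{v<w}\lambda_v\lambda_wq(P_v-P_w),\tag{3.2}$$
and every value of $q$ in this formula is nonnegative.

**Theorem 3.3.** *Assume (1.2). With $O(\varepsilon^{-(N+1)/2})$ evaluations, a deterministic algorithm finds $O(\varepsilon^{-(N-1)/2})$ points of $C$ and a map $\hat x$ such that $\operatorname{gap}_a(\hat x(a))\le\varepsilon$ for all $a\in\Delta$. Each $\hat x(a)$ is a convex combination of at most $N$ of these points.*

*Proof.* Let $\eta=1/\lceil\varepsilon^{-1/2}\rceil$. Subdivide $[-1,9]^n$ into cubes of side $\eta$, and triangulate this grid without adding vertices.

Step 1. *The computation.* The mapping $\Phi$ is monotone and $O(1)$-Lipschitz on the bounded set $Z=C\times[0,1]^n$. For each grid vertex $\pi$, apply Lemma 2.4 to $\Phi-(0,\pi)$ with $\tau=\eta^2$. This gives a certificate $P_\pi=(x_\pi,s_\pi,r_\pi,p_\pi)$ and a vector $\nu_\pi\in\mathcal N_{[0,1]^n}(s_\pi)$ with
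$$\|r_\pi\|\le\eta^2,\qquad|p_\pi+\nu_\pi-\pi|\le\eta^2.\tag{3.3}$$
There are $O(\eta^{-n})$ vertices, and each costs $O(\eta^{-2})$ evaluations.

Step 2. *Neighbouring certificates are close for $q$.* Let $\pi,\pi'$ be vertices of one simplex. By (3.1), (3.3) and monotonicity of the normal cone,
$$|s_\pi-s_{\pi'}|^2\le q(P_\pi-P_{\pi'})\le4\eta^2+(\sqrt n+2)\eta\,|s_\pi-s_{\pi'}|.$$
Hence $q(P_\pi-P_{\pi'})\lesssim\eta^2$.

Step 3. *Every weight is reached.* Extend $\pi\mapsto P_\pi$ affinely on each simplex, and denote the components of the extension by $\bar x,\bar s,\bar r,\bar p$. At the vertices, $p_\pi\in[0,8]^n$. If $\pi_i=-1$, then (3.3) forces $(\nu_\pi)_i<0$, so $(s_\pi)_i=0$. If $\pi_i=9$, it forces $(\nu_\pi)_i>0$, so $(s_\pi)_i=1$.

Thus $\bar s_i=0$ on the face $\pi_i=-1$ and $\bar s_i=1$ on the opposite face. By the Poincaré–Miranda theorem, $\bar s$ maps onto $[0,1]^n$.

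Step 4. *The output.* Given $s\in[0,1]^n$, choose $\pi$ with $\bar s(\pi)=s$ and return $\bar x(\pi)$. This requires no evaluation. For $y\in C$, apply (3.2) to the certificate $(y,s,E_sy,p(y,s))$. By Step 2,
$$\langle E_sy,\bar x(\pi)-y\rangle\le\langle\bar r(\pi),\bar x(\pi)-y\rangle+O(\eta^2)\lesssim\varepsilon.$$
This bounds the gap. ∎

A convex combination of points with small residuals need not have a small residual. We therefore correct the interpolated points on successively finer grids, and show that the corrections become cheap on average.

**Theorem 3.4.** *Assume (1.2). A deterministic algorithm finds a map $\hat x$ with $\operatorname{res}_a(\hat x(a))\le\varepsilon$ for all $a\in\Delta$. It uses $O(\varepsilon^{-3/2})$ evaluations if $N=2$, and $O(\varepsilon^{-(N-1)}\Lambda_N(\varepsilon))$ evaluations if $N\ge3$.*

*Proof.* There are five steps.

Step 1. *Cubes and simplices.* Put $\eta_0=1/\lceil\varepsilon^{-1/2}\rceil$ and $\eta_{j+1}=\eta_j/M_j$, where the integers $M_j\ge12n$ will be chosen in Step 5. Let $J$ be the first index with $\eta_J\le\varepsilon$. The cubes of level $j$ are the grid cubes $Q=b+\eta_j[0,1]^n$ that tile $[0,1]^n$. Each has $M_j^n$ children of level $j+1$.

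Let $h_0=(-1,\dots,-1)$, and let $h_i$ be obtained by adding $3n$ to the $i$-th coordinate of $h_0$. Denote by $\Sigma(Q)$ the simplex with vertices $b+\eta_jh_v$, $0\le v\le n$. The barycentric coordinates of $b+\eta_j\xi$ in $\Sigma(Q)$ are
$$\lambda_i=\frac{\xi_i+1}{3n}\quad(1\le i\le n),\qquad\lambda_0=1-\sum_{i\ge1}\lambda_i.$$
If $Q'$ is a child of $Q$, the vertices of $\Sigma(Q')$ have $\xi\in[-\frac14,\frac54]^n$. At these points, therefore,
$$\lambda_v\ge\frac1{4n},\qquad0\le v\le n.\tag{3.4}$$

For each cube $Q$ of level $j\le J$, we will compute certificates $P_0^Q,\dots,P_n^Q$ at the vertices of $\Sigma(Q)$. The algorithm then knows the positive numbers
$$\omega(Q)=\eta_j^2+\sum_{v<w}q(P_v^Q-P_w^Q).$$
Let $\Omega_j$ be their sum over level $j$.

Step 2. *Level $0$.* At each point $s$ that is a vertex of a simplex of level $0$, use Lemma 2.4 to compute one certificate $P(s)$ with $\|r(s)\|\le\varepsilon$. All simplices with this vertex share it. The cost is $O(\eta_0^{-n}\varepsilon^{-1})=O(\varepsilon^{-1-n/2})$.

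For $s=b+\eta_0h_v$ and $t=b+\eta_0h_w$,
$$q(P(s)-P(t))\le4\varepsilon+\eta_0\langle p(s)-p(t),h_v-h_w\rangle.$$
The last components $p(s)$ of the certificates are $O(1)$. Summing over $b$ by Lemma 2.3, and using $\varepsilon\le4\eta_0^2$, we obtain
$$\Omega_0\lesssim\eta_0^{2-n}.\tag{3.5}$$

Step 3. *Refinement of a cube.* Let $Q$ have level $j<J$. Write
$$P_v=P_v^Q,\qquad\omega=\omega(Q),\qquad M=M_j,\qquad\tau=2^{-j}\varepsilon,\qquad\mu=\tau^2/\omega.$$
Let $\bar P(s)=(\bar x(s),s,\bar r(s),\bar p(s))$ be the affine interpolation of $P_0,\dots,P_n$ on $\Sigma(Q)$. For each point $s$ that is a vertex of the simplex of a child of $Q$, consider
$$F_sx=E_sx-\bar r(s)+\mu(x-\bar x(s)).$$
The point $x^*\in VI(C,F_s)$ gives a certificate with $r=\bar r(s)-\mu(x^*-\bar x(s))$. By (3.2), $\mu\|x^*-\bar x(s)\|^2\le\omega$, that is, $\|x^*-\bar x(s)\|\le\omega/\tau$.

Apply Lemma 2.4 to $F_s$, starting from $\bar x(s)$, with tolerance $\tau/M$. Since $F_s$ is $O(1+\mu)$-Lipschitz, the cost is
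$$O\big(M(1+\omega/\tau^2)\big).\tag{3.6}$$
We obtain a certificate $P(s)=(x(s),s,r(s),p(s))$ with
$$r(s)=\bar r(s)+e(s)-\mu u(s),\qquad u(s)=x(s)-\bar x(s),\qquad\|e(s)\|\le\tau/M.$$
All children of $Q$ whose simplex has the vertex $s$ use this certificate.

By (3.2) again,
$$0\le\sum_v\lambda_v(s)\,q(P(s)-P_v)\le\langle e(s)-\mu u(s),u(s)\rangle+\omega.\tag{3.7}$$
Multiplying by $\mu$ gives $(\mu\|u(s)\|)^2\le\tau\mu\|u(s)\|+\tau^2$. Hence $\mu\|u(s)\|\le2\tau$ and
$$\|r(s)\|\le\|\bar r(s)\|+3\tau.\tag{3.8}$$
The right side of (3.7) is also at most $\|e(s)\|^2/(4\mu)+\omega\le5\omega/4$. With (3.4), this yields
$$0\le q(P(s)-P_v)\le5n\omega,\qquad0\le v\le n.\tag{3.9}$$

Step 4. *We show that*
$$\sum_{Q'\text{ child of }Q}\omega(Q')\le KM^{n-2}\omega(Q),\tag{3.10}$$
*where $K\ge1$ depends only on $n$.*

Fix $v<w$. For a child with corner $b'$, put $s=b'+\eta_{j+1}h_v$ and $t=b'+\eta_{j+1}h_w$. Let
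$$Y=P(s)-P(t),\qquad X=\bar P(s)-\bar P(t)=(P_v-P_w)/M.$$
Then
$$q(Y)=q(Y-X)+2q(X,Y)-q(X).$$
Theorem 3.1 gives $q(X)\ge0$. The second component of $Y-X$ vanishes, so
$$q(Y-X)=\langle e(s)-e(t),u(s)-u(t)\rangle-\mu\|u(s)-u(t)\|^2\le\frac{\|e(s)-e(t)\|^2}{4\mu}\le\frac{\omega}{M^2}.$$
Moreover, $2q(X,Y)=(\phi(s)-\phi(t))/M$, where
$$\phi(s)=q(P(s)-P_w)-q(P(s)-P_v).$$
Therefore
$$q(P(s)-P(t))\le\frac{\omega}{M^2}+\frac{\phi(s)-\phi(t)}M.$$
By (3.9), $|\phi|\le5n\omega$. Lemma 2.3 shows that the sum of the right side over the $M^n$ children is $O(M^{n-2}\omega)$. Also $M^n\eta_{j+1}^2\le M^{n-2}\omega$. Summing over $v<w$ proves (3.10).

Together with (3.5), this gives
$$\Omega_j\lesssim K^j\eta_j^{2-n}.\tag{3.11}$$

Step 5. *Output and cost.* By (3.8), every computed certificate has $\|r\|\le\varepsilon+3\sum_j2^{-j}\varepsilon\le7\varepsilon$. Given $s\in[0,1]^n$, take a cube $Q$ of level $J$ that contains $s$, and return the first component $x$ of $P_0^Q$. This is a certificate at a point $t$ with $|s-t|\lesssim\varepsilon$. Hence $\|E_sx-E_tx\|\lesssim\varepsilon$, and the residual of $x$ for $E_s$ is $O(\varepsilon)$.

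Refining one cube requires at most $(n+1)M_j^n$ certificates. For $j<J$ we have $\eta_j>\varepsilon$. By (3.6) and (3.11), refining all cubes of level $j$ therefore costs
$$\lesssim M_j^{n+1}\big(\eta_j^{-n}+4^j\varepsilon^{-2}\Omega_j\big)\lesssim M_j^{n+1}(4K)^j\eta_j^{2-n}\varepsilon^{-2}.\tag{3.12}$$

If $n=1$, take $M_j=\max\{12,\lceil8K\rceil\}$. Then (3.12) is $O(2^{-j}\eta_0\varepsilon^{-2})$, and the sum over $j$ is $O(\varepsilon^{-3/2})$.

If $n=2$, take $M_j=12n\lceil\exp\sqrt{\log(1/\varepsilon)}\rceil$. Then $J\le1+\sqrt{\log(1/\varepsilon)}$, and the sum is $O(\varepsilon^{-2}\Lambda_3(\varepsilon))$.

If $n\ge3$, put $\theta_j=\eta_j/\varepsilon$ and take $M_j=12n\lceil\theta_j^{1/(n+1)}\rceil$. Then $\theta_{j+1}\le\theta_j^{n/(n+1)}/12$, so $J=O(\log\log(1/\varepsilon))$. The bound (3.12) becomes $O((4K)^j\theta_j^{3-n}\varepsilon^{-n})$, and the sum is $O(\varepsilon^{-n}\Lambda_N(\varepsilon))$.

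In each case the cost of Step 2 is within the same bound. ∎

**Remark 3.5.** Theorem 3.4 extends to unbounded $C$ if every $VI(C,D_a)$ contains a point $x^*$ within a known distance $R$ of a given $x_0\in C$. Apply the theorem, after scaling, to $C\cap\{\|x-x_0\|\le2R\}$. A residual vector for this set has the form $r=r_0+\lambda(x-x_0)$, where $r_0\in D_ax+\mathcal N_C(x)$ and $\lambda\ge0$, and $\lambda>0$ only if $\|x-x_0\|=2R$. Then $3R\|r\|\ge\langle r,x-x^*\rangle\ge2\lambda R^2$, so $\|r_0\|\le4\|r\|$.

## 4. Application

In this section $0\in C\subset\{\|x\|\le1\}$. Optimal numbers of evaluations are understood as in Section 1.

### 4.1. Fixed points of combinations of strictly pseudo-contractive mappings

For $\kappa\in[0,1)$, a mapping $S:C\to C$ is *$\kappa$-strictly pseudo-contractive* exactly when $I-S$ is $\frac{1-\kappa}2$-inverse strongly monotone. Nonexpansive mappings have this property for every $\kappa$.

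**Theorem 4.1.** *Fix $\kappa$ and $N$, and let $S_1,\dots,S_N:C\to C$ be $\kappa$-strictly pseudo-contractive. The optimal number of evaluations for finding $\hat x$ with*
$$\Big\|\hat x(a)-\sum_{i=1}^Na_iS_i\hat x(a)\Big\|\le\varepsilon,\qquad\forall a\in\Delta,$$
*has order $\varepsilon^{-3/2}$ if $N=2$, and equals $\varepsilon^{-(N-1)-o(1)}$ if $N\ge3$.*

*Proof.* The mappings $A_i=\frac{1-\kappa}2(I-S_i)$ satisfy (1.2). The upper bounds follow from Theorem 3.4 and Lemma 2.1(iii). The lower bounds follow from Lemma 2.1 and Examples 5.2 and 5.3 below, in which $A_i=\frac12(I-S_i)$ with $S_i:C\to C$ nonexpansive. ∎

**Remark 4.2.** Under the standard conditions (A1)–(A4) of [2], the resolvent $T_r^i$ of an equilibrium bifunction is firmly nonexpansive with values in $C$ [20]. Thus, for fixed $r$, the upper bounds of Theorem 4.1 apply to the averages $\sum_ia_iT_r^i$ used in [2], with no assumption that a common equilibrium exists.

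### 4.2. Weighted convex minimization

**Theorem 4.3.** *Fix $N\ge2$. Let $f_1,\dots,f_N$ be convex functions on $H$ whose gradients are $1$-Lipschitz and have norm at most $1$ on $C$. The optimal number of gradient evaluations for finding $\hat x$ with*
$$\operatorname{dist}\Big(0,\sum_{i=1}^Na_i\nabla f_i(\hat x(a))+\mathcal N_C(\hat x(a))\Big)\le\varepsilon,\qquad\forall a\in\Delta,$$
*is $\varepsilon^{-(N-1)-o(1)}$.*

*Proof.* By the Baillon–Haddad theorem [15], the mappings $A_i=\nabla f_i$ satisfy (1.2). Example 5.3 gives the lower bound, and Theorem 3.4 gives the upper bound for $N\ge3$.

Let $N=2$. Run the algorithm of Theorem 3.4 with $M_j=M=12\lceil\exp\sqrt{\log(1/\varepsilon)}\rceil$. The mappings $E_s$ and $F_s$ are gradients of convex functions, so the second bound of Lemma 2.4 applies. Level $0$ now costs $O(\varepsilon^{-1})$, and (3.6) is replaced by its square root. By the Cauchy–Schwarz inequality and (3.11), refining level $j<J$ costs
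$$\lesssim M^2\big(\eta_j^{-1}+2^j\varepsilon^{-1}(\Omega_j/\eta_j)^{1/2}\big)\lesssim M^2(4K)^j\varepsilon^{-1}.$$
Since $J\le1+\sqrt{\log(1/\varepsilon)}$, the total is $\varepsilon^{-1-o(1)}$. ∎

## 5. Examples and Lower Bounds

The first example hides many linear systems at different weights. The next lemma shows that an algorithm cannot share its work among them. Its starting point, that a Haar matrix remains Haar distributed on the unexplored subspace, is standard; see [21], where it is used for a single linear system.

Let $b_1,\dots,b_m$ be orthonormal in $\mathbb C^L$, and let $\Pi$ be the projection onto their span. Let $U$ be a Haar distributed unitary matrix. For $\rho\in(0,1)$, put
$$V=(I-\Pi)U,\qquad\gamma=\sqrt{1-\rho^2},\qquad z_k=\gamma(I-\rho V)^{-1}b_k.$$
The sum $z_k=\rho Vz_k+\gamma b_k$ is orthogonal, so $\|z_k\|^2\le\rho^2\|z_k\|^2+\gamma^2$. Hence $\|z_k\|\le1$.

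**Lemma 5.1.** *Let $L$ be large enough in terms of $m$ and $\rho$. If a randomized algorithm computes at most $T$ products $y\mapsto Uy$ and returns $\hat z_1,\dots,\hat z_m$, then*
$$\sum_{k=1}^m\mathbb E\|\hat z_k-z_k\|^2\ge\frac m2-\gamma^2(m+2T).$$

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $X$ be the complex span of its queries, and let $\mathcal F$ be the $\sigma$-field generated by the answers.

Step 1. *The conditional mean.* Given $\mathcal F$, the restriction of $U$ to $X^\perp$ is uniformly distributed among the unitary maps onto $(UX)^\perp$. This follows by induction on the queries, because fixing a uniform unitary map on one vector leaves it uniform on the orthogonal complement.

Put $V_0=VP_X$. The conditional law of $V$ is therefore invariant under $V\mapsto V_0+\zeta(V-V_0)$ for $|\zeta|=1$. Averaging over $\zeta$ gives $\mathbb E[V^j\mid\mathcal F]=V_0^j$. With $R=(I-\rho V_0)^{-1}$, it follows that
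$$\bar z_k:=\mathbb E[z_k\mid\mathcal F]=\gamma Rb_k.$$
Since $\zeta V$ and $V$ have the same law, $\mathbb EV_0^j=\mathbb EV^j=0$ for $j\ge1$. Hence $\mathbb ER=I$.

Step 2. *The conditional means are small.* The space $W=\operatorname{ran}\Pi+X+UX$ has dimension at most $m+2T$. The contraction $V_0$ vanishes on $W^\perp$, and its range lies in $W\cap\ker\Pi$. Thus $\Pi\le P_W-\rho^2V_0V_0^*$. Since $\rho RV_0=R-I$ and $R=I$ on $W^\perp$,
$$R\Pi R^*\le RR^*-P_{W^\perp}-(R-I)(R-I)^*=P_W+(R-I)+(R-I)^*.$$
Taking traces and expectations gives $\sum_k\mathbb E\|\bar z_k\|^2\le\gamma^2(m+2T)$.

Step 3. *The solutions are not small.* Invariance under $V\mapsto\zeta V$ gives
$$\mathbb E\|z_k\|^2=\gamma^2\sum_{j\ge0}\rho^{2j}\,\mathbb E\|V^jb_k\|^2.$$
Fix $j$. Query $b_k,Vb_k,\dots,V^jb_k$ in turn, and orthonormalize these vectors. For each resulting unit vector $y$, the vector $Uy$ is conditionally uniform on the unit sphere of a space of dimension at least $L-j$. Hence $\mathbb E\|\Pi Uy\|^2\le m/(L-j)$. Since $\|V^jb_k\|\le1$,
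$$\mathbb E\|V^jb_k\|^2-\mathbb E\|V^{j+1}b_k\|^2=\mathbb E\|\Pi UV^jb_k\|^2\le\frac{(j+1)m}{L-j}.$$
So $\mathbb E\|V^jb_k\|^2\to1$ for each $j$ as $L\to\infty$, and $\mathbb E\|z_k\|^2\ge\frac12$ for large $L$.

The lemma now follows from $\mathbb E\|\hat z_k-z_k\|^2\ge\mathbb E\|z_k\|^2-\mathbb E\|\bar z_k\|^2$. ∎

**Example 5.2.** We show that $\mathsf T_{\rm gap}(\varepsilon)\gtrsim\varepsilon^{-(N+1)/2}$.

Let $\gamma^2=256\varepsilon\le\frac18$. Choose $m\gtrsim\gamma^{-(N-1)}$ weights $a^1,\dots,a^m\in\Delta$ at mutual distances at least $2\gamma$, and take $L$ as in Lemma 5.1. Regard $H=\mathbb R^N\times\mathbb C^L$ as a real Hilbert space, and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$. Define
$$\psi(t)=\sum_{k=1}^m\big(\gamma-|t-a^k|\big)_+b_k,\qquad G_i(t,y)=\big(\mathbf e_i,\ \rho Vy+\psi(t)\big).$$
The terms of $\psi$ are nonzero on disjoint open balls, so $\psi$ is $1$-Lipschitz and $\|\psi\|\le\gamma$. Its values are orthogonal to the range of $V$. Hence
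$$\|\rho V(y-y')+\psi(t)-\psi(t')\|^2\le\rho^2\|y-y'\|^2+|t-t'|^2,\tag{5.1}$$
and $\|\rho Vy+\psi(t)\|\le1$ whenever $\|y\|\le1$. Therefore $S_ix=\frac12G_i(2x)$ is a nonexpansive self-mapping of
$$C=\{(t,y):|t|\le\tfrac12,\ \|y\|\le\tfrac12\},$$
and the mappings $A_i=\frac12(I-S_i)$ satisfy (1.2). One evaluation requires one product with $U$.

For $x=(t,y)$ and $x'=(t',y')$, (5.1) gives
$$\langle G_ix-G_ix',x-x'\rangle\le\tfrac12(1+\rho^2)\|y-y'\|^2+\tfrac12|t-t'|^2\le\big(1-\tfrac{\gamma^2}2\big)\|x-x'\|^2.$$
So every $D_a$ is $\gamma^2/4$-strongly monotone. The zero of $D_{a^k}$ is $\frac12(a^k,z_k)\in C$.

Suppose that an algorithm with $T$ evaluations has expected gap at most $\varepsilon$ for every $U$ and every weight. Let $\hat z_k$ be twice the second component of $\hat x(a^k)$. By Lemma 2.1(ii),
$$\mathbb E\|\hat z_k-z_k\|^2\le64\varepsilon/\gamma^2=\tfrac14.$$
Lemma 5.1 gives $m/4\le\gamma^2(m+2T)$. Thus $T\ge m/(16\gamma^2)\gtrsim\varepsilon^{-(N+1)/2}$.

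**Example 5.3.** We show that $\mathsf T_{\rm res}(\varepsilon)\gtrsim\varepsilon^{-(N-1)}$, even for gradients. This is the classical argument with hidden bumps.

Let $C$ be the unit ball of $\mathbb R^N$. Fix a smooth function $\varphi$, supported in the open unit ball, such that $\nabla\varphi$ is $\frac14$-Lipschitz and $c=|\nabla\varphi(0)|>0$. Then $|\nabla\varphi|\le\frac14$. Put $\delta=11\varepsilon/c\le1$. Choose $m\gtrsim\delta^{-(N-1)}$ weights $a^k$ at mutual distances at least $4\delta$, and independent uniform signs $\sigma_k$. Define
$$g(x)=\delta^2\sum_k\sigma_k\varphi\Big(\frac{x-a^k/2}\delta\Big),\qquad S_ix=\frac{\mathbf e_i}2+\nabla g(x),\qquad A_i=\tfrac12(I-S_i).$$
Each $S_i$ is a $\frac14$-contraction that maps $C$ into itself. So the $A_i$ are $1$-Lipschitz gradients of convex functions and satisfy (1.2).

The zero of $D_{a^k}$ is $x^*=a^k/2+\delta\xi$, where $\xi=\sigma_k\nabla\varphi(\xi)$. This equation gives $|\xi|\le4c/3$ and $|\xi-\sigma_k\nabla\varphi(0)|\le c/3$. Hence the two possible positions of $x^*$ are at least $c\delta$ apart. By Lemma 2.1(iii), $\operatorname{res}_{a^k}(x)\ge\frac38|x-x^*|$.

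An evaluation reveals at most one sign. After $T\le m/2$ evaluations, at least $m/2$ signs are unseen and conditionally uniform. Therefore
$$\sum_k\mathbb E\operatorname{res}_{a^k}(\hat x(a^k))\ge\frac m2\cdot\frac38\cdot\frac{c\delta}2>m\varepsilon.$$
So more than $m/2$ evaluations are needed.

*Proof of Theorem 1.2.* The upper bounds are Theorems 3.3 and 3.4. Example 5.2 gives the lower bound in (i). It also gives the one in (ii), because $\mathsf T_{\rm res}(\varepsilon)\ge\mathsf T_{\rm gap}(2\varepsilon)$ by Lemma 2.1(i). Example 5.3 gives the lower bound in (iii). ∎

**Example 5.4.** For $N=2$, Theorem 3.3 serves all weights with $O(\varepsilon^{-1/2})$ points. This fails for mappings that are only assumed monotone and Lipschitz.

Let $C$ be the ball of radius $2$ in $\mathbb C^m$, regarded as a real space. For $a\in[0,1]$, put
$$(D_ax)_k=\Big(\frac1m+\mathrm i\Big(a-\frac km\Big)\Big)x_k-\frac1m,\qquad1\le k\le m.$$
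Then $D_a=aD_1+(1-a)D_0$. These mappings are $2$-Lipschitz and $\frac1m$-strongly monotone, and $\|D_a0\|\le1$.

The zero of $D_{j/m}$ is $x^j=\big((1+\mathrm i(j-k))^{-1}\big)_k$, and $1\le\|x^j\|\le2$. For $l\ne0$ we have $(1+\mathrm il)^{-1}=(\mathrm il)^{-1}+O(l^{-2})$. By Hilbert's inequality, the matrix $X$ with columns $x^1,\dots,x^m$ therefore has norm $O(1)$.

Let $\varepsilon=1/(16m)$. As in Lemma 2.1(ii), a point with gap at most $\varepsilon$ for $D_{j/m}$ lies within $\frac12$ of $x^j$. Suppose that the complex span of $d$ points contains such a point for every $j$, and let $P$ be the projection onto this span. Then
$$\tfrac34m\le\sum_j\|Px^j\|^2\le d\,\|X\|^2,$$
so $d\gtrsim1/\varepsilon$.

**Conclusion**

1. For normalized inverse strongly monotone mappings, the combinations (1.1) are described by $N$ monotone mappings of the point and the weights, whether or not a common solution exists.
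2. Solving all combinations takes of order $\varepsilon^{-(N+1)/2}$ evaluations for the gap. For the residual, the optimal exponent is $\max\{3/2,N-1\}$.
3. The bounds match up to constants for the gap, and for the residual when $N=2$. We have not determined whether the factor $\Lambda_N$ can be removed when $N\ge3$.
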